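\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathcal E}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}

\title{Approximating the Best Lyapunov Ellipsoid of a Quadratic System:\\ Factor $O(\sqrt n)$ by LMIs, NP-Hardness at $n^{1/2-\epsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable methods for estimating the region of attraction of a quadratic system optimize over a convex subset of its quadratic Lyapunov functions. We determine how much must be lost in exchange for polynomial running time, when an ellipsoidal estimate is measured by its inradius. For a system with $n$ states and Hurwitz linear part, a sequence of linear matrix inequality (LMI) problems returns a certified ellipsoid within a factor $16\sqrt n$ of the global optimum over all quadratic Lyapunov functions with a prescribed dissipation margin $\delta>0$. The running time is polynomial in the bit length of the data and of $\delta$. Achieving a factor $n^{1/2-\epsilon}$ is NP-hard for every $\epsilon>0$, even when the nonlinearity conserves energy and the linear part is $-I$ plus one large off-diagonal entry. Synthesis is much harder: when the number of inputs grows with $n$, the inradius of the best stabilizability ellipsoid is NP-hard to approximate within $2^{n^c}$, for every fixed $c$.
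\end{abstract}

\noindent\textit{Key words:} Region of Attraction, Quadratic-Bilinear Systems, Linear Matrix Inequality, Approximation Algorithm, NP-Hardness

\section{Introduction}

Models with a quadratic dependence on the state include Galerkin approximations of fluid flows~\cite{MFE} and exact liftings of polynomial dynamics~\cite{CaiZardini}. With inputs, they become quadratic-bilinear (QB) systems. Their equilibria are often only locally stable, so one needs to know how large a perturbation can be tolerated. The standard certificate is an ellipsoid on which a quadratic Lyapunov function decreases. Such an ellipsoid lies in the region of attraction (ROA), and its inradius is a guaranteed permissible perturbation amplitude.

The search for the best such ellipsoid goes back at least to~\cite{DavisonKurak}, and it is nonconvex in two ways~\cite{CTV}. First, finding the best level set of a given Lyapunov function contains the NP-hard problem of maximizing a cubic form on the sphere~\cite{HillarLim}. Second, the region on which the function must decrease depends on the function itself. Existing methods fix the Lyapunov function in advance~\cite{Tesi,Kramer}, prescribe a polytope that may have exponentially many vertices~\cite{Amato}, bound the nonlinearity by quadratic constraints on a chosen region~\cite{Kalur,LiuGayme,Liao}, or use local optimization~\cite{CTV,OlucakCunis}.

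Enayati Kafshgarkolaei and Hemati~\cite{EH} recently obtained a compact linear matrix inequality (LMI) for both analysis and synthesis from Petersen's Lemma. It handles hundreds of states, and on their benchmarks it is about as accurate as a method of exponential size. This raises a general question: \emph{how much conservatism does scalability force?} We know of no published polynomial-time method whose loss against the best ellipsoid is bounded in terms of the state dimension $n$ alone. For cubic forms on the sphere, a factor $O(\sqrt{n/\log n})$ is achievable~\cite{So}, but that problem involves no search for a Lyapunov function. Hardness results for related stability questions appear in~\cite{AMT,Bhattacharjee}.

In this paper, we show that the answer for the inradius is $n^{1/2}$, up to factors $n^{\epsilon}$ and assuming $\mathrm P\ne\mathrm{NP}$. Our main analysis result is an LMI iteration that comes within $16\sqrt n$ of every quadratic Lyapunov function with dissipation margin $\delta$, in time polynomial in the bit length of the data and of $\delta$ (Theorem~\ref{thm:alg}). It rests on a converse result for the LMI, with a constant independent of the dimension (Lemma~\ref{lem:converse}). This converse allows both sources of nonconvexity to be handled with a single factor $\sqrt n$. We then prove that a factor $n^{1/2-\epsilon}$ is NP-hard, even for systems with an energy-conserving nonlinearity and one non-normal coupling (Theorem~\ref{thm:hard}). For synthesis with many inputs, even exponential factors are NP-hard (Theorem~\ref{thm:synth}). Both hardness results use exponentially large coefficients written in binary. Section~\ref{sec:examples} gives a two-state model on which the LMI of~\cite{EH} loses a full power of the Reynolds number against the new iteration. Throughout, the benchmark is the best ellipsoid, which may be much smaller than the ROA itself.

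\section{Background and Preliminaries}

Section~2.1 fixes the system class and the notation. Section~2.2 defines the optimal radius and records two lemmas.

\subsection{Quadratic-Bilinear Systems}

A QB system with state $x\in\R^n$ and input $u\in\R^m$ has the form
\begin{equation}\label{eq:qb}
\dot x=Ax+H(x\otimes x)+\sum_{j=1}^m D_jxu_j+Bu,
\end{equation}
where $H\in\R^{n\times n^2}$. Setting $u=0$ gives the quadratic system
\begin{equation}\label{eq:quad}
\dot x=Ax+H(x\otimes x),
\end{equation}
for which we always assume that $A$ is Hurwitz. A matrix $Z\in\R^{n\times n^2}$ is \emph{lossless} if $x\trans Z(x\otimes x)=0$ for all $x$. The lossless matrices form a linear subspace.

We write $|x|$ for the Euclidean norm, $\|x\|_M=(x\trans Mx)^{1/2}$ for $M\succeq0$, and $\|G\|$ for the spectral norm. Logarithms are natural. In statements about complexity, the data are rational and running time counts bit operations.

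\subsection{Lyapunov Ellipsoids}

For $V(x)=x\trans Qx$, the derivative along~\eqref{eq:quad} is $\dot V(x)=-x\trans R_Qx+T_Q(x)$, where
\[
R_Q=-(A\trans Q+QA),\qquad T_Q(x)=2x\trans QH(x\otimes x).
\]
Both terms are linear in $Q$. For $Q\succ0$, the ellipsoid $\E(Q)=\{x:V(x)\le1\}$ has inradius $r(Q)=\lambda_{\max}(Q)^{-1/2}$. We call $Q\succ0$ \emph{admissible}, and $\E(Q)$ a \emph{Lyapunov ellipsoid}, if $\dot V<0$ on $\E(Q)\setminus\{0\}$. In that case $\E(Q)$ is invariant and lies in the ROA of the origin~\cite{Khalil}.

\begin{lemma}\label{lem:adm}
A matrix $Q\succ0$ is admissible if and only if $R_Q\succ0$ and
\begin{equation}\label{eq:adm}
|T_Q(x)|<\|x\|_Q\,\|x\|_{R_Q}^2\qquad\text{for all }x\ne0 .
\end{equation}
Moreover, any symmetric $Q$ with $R_Q\succeq\delta I\succ0$ satisfies $Q\succeq\frac{\delta}{2\|A\|}I$.
\end{lemma}

\begin{proof}
Since $T_Q$ is odd, $\dot V$ is negative at both $x$ and $-x$ exactly when $|T_Q(x)|<x\trans R_Qx$. The first claim follows by homogeneity. For the second, $Q\succ0$ because $A$ is Hurwitz. A unit eigenvector $v$ of $Q$ with eigenvalue $\lambda$ then gives $\delta\le-2\lambda v\trans Av\le2\lambda\|A\|$.
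\end{proof}

We say that $Q$ has \emph{margin} $\delta$ if $R_Q\succeq\delta I$, and define
\begin{equation}\label{eq:rstar}
r^*=\sup\{r(Q):Q\text{ admissible}\},\qquad
r^*_\delta=\sup\{r(Q):Q\text{ admissible with margin }\delta\}.
\end{equation}
Every admissible matrix has a positive margin, so $r^*_\delta\uparrow r^*$ as $\delta\downarrow0$. The margin serves as a precision parameter. Some such parameter is needed, since $r^*$ can be infinite.

We will also use a classical fact about cubic forms.

\begin{lemma}[Banach~\cite{Banach}]\label{lem:banach}
Let $\tilde\phi$ be a symmetric trilinear form on a real Euclidean space. If $|\tilde\phi(x,x,x)|\le C|x|^3$ for all $x$, then $|\tilde\phi(x,y,z)|\le C|x||y||z|$ for all $x,y,z$.
\end{lemma}

\section{Conservatism of Scalable Stability Analysis and Controller Synthesis}

We have three aims in this section: to approximate~\eqref{eq:rstar} within $O(\sqrt n)$ (Sections~\ref{sec:lmi} and~\ref{sec:iter}), to show that improving the exponent is NP-hard (Section~\ref{sec:hard}), and to show that synthesis is harder still (Section~\ref{sec:synth}).

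\subsection{An LMI Condition and Its Converse}\label{sec:lmi}

Fix $S\succ0$ and consider the following LMI in a symmetric matrix $Q$ and a lossless matrix $Z$:
\begin{equation}\label{eq:lmi}
\mathcal M_S(Q,Z):=\begin{bmatrix}R_Q&2QH+Z\\(2QH+Z)\trans&R_Q\otimes S\end{bmatrix}\succeq0 .
\end{equation}
This is a condition of Petersen type~\cite{Petersen,EH}, with uncertainty $\Delta=I\otimes S^{1/2}x$ and with $R_Q$ as the scaling. The variable $Z$ accounts for the non-uniqueness of the matrix that represents a polynomial, as in~\cite{CTV,Parrilo}. Applying the Cauchy--Schwarz inequality for~\eqref{eq:lmi} to the vectors $(x,0)$ and $(0,x\otimes x)$ gives
\begin{equation}\label{eq:sound}
|T_Q(x)|\le\|x\|_S\,\|x\|_{R_Q}^2 .
\end{equation}
Thus~\eqref{eq:lmi} certifies $\dot V\le0$ on $\E(S)$. Our converse depends on the following representation of cubic forms.

\begin{lemma}\label{lem:cubic}
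Let $M\succeq0$, and let $\phi$ be a cubic form with $|\phi(x)|\le|x|^2\|x\|_M$ on $\R^n$. For every $S\succ0$ there is $G\in\R^{n\times n^2}$ such that
\[
x\trans G(x\otimes x)=\phi(x)\quad\text{for all }x,\qquad
\|G(I\otimes S^{-1/2})\|\le9\sqrt{\tr(S^{-1}M)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We first construct $G_0$ such that
\begin{equation}\label{eq:grad}
\nabla\phi(x)\trans z=x\trans G_0(x\otimes z)\quad\text{for all }x,z,\qquad\|G_0\|\le9\sqrt{\tr M}.
\end{equation}
Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $M$, with eigenvalues $\mu_1\le\dots\le\mu_n$. Let $x^{k}$ be the projection of $x$ onto the span of $v_1,\dots,v_k$, with $x^0=0$. On that span, $|\phi(x)|\le\sqrt{\mu_k}\,|x|^3$. By Lemma~\ref{lem:banach}, the symmetric trilinear form $\tilde\phi$ of $\phi$ has norm at most $\sqrt{\mu_k}$ there. Now
\[
\phi(x^k)-\phi(x^{k-1})=(v_k\trans x)\left[\tilde\phi(v_k,x^k,x^k)+\tilde\phi(v_k,x^k,x^{k-1})+\tilde\phi(v_k,x^{k-1},x^{k-1})\right].
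\]
The bracket equals $x\trans B_kx$ for a symmetric $B_k$ with $\|B_k\|\le3\sqrt{\mu_k}$. Summing over $k$ gives $\phi(x)=\sum_k(v_k\trans x)\,x\trans B_kx$. Differentiating gives the identity in~\eqref{eq:grad} with
\[
G_0=\sum_kB_k\otimes v_k\trans+2\sum_kv_k\trans\otimes B_k .
\]
Each of the two sums, multiplied by its transpose, equals $\sum_kB_k^2$. Each therefore has norm at most $3\sqrt{\tr M}$, which proves~\eqref{eq:grad}.

\emph{Step 2.} Put $E_t=e^{-tS}$ and $\phi_t(x)=\phi(E_tx)$ for $t\ge0$. Since $\|E_t\|\le1$, the form $\phi_t$ satisfies the hypothesis with $M_t=E_tME_t$. Step~1, with a measurable choice of eigenvectors, gives matrices $G_t$ for $\phi_t$ such that
\[
\int_0^\infty\|G_t\|^2dt\le81\int_0^\infty\tr(M_t)\,dt=\tfrac{81}{2}\tr(S^{-1}M).
\]
By the chain rule,
\[
-\frac{d}{dt}\phi(E_{2t}x)=2\nabla\phi_t(E_tx)\trans SE_tx=2x\trans E_tG_t(E_t\otimes SE_t)(x\otimes x).
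\]
Hence $G=2\int_0^\infty E_tG_t(E_t\otimes SE_t)\,dt$ represents $\phi$. For a unit vector $\zeta\in\R^{n^2}$ we have $\int_0^\infty|(I\otimes S^{1/2}E_t)\zeta|^2dt=\frac12$. The Cauchy--Schwarz inequality then gives
\[
|G(I\otimes S^{-1/2})\zeta|\le2\int_0^\infty\|G_t\|\,|(I\otimes S^{1/2}E_t)\zeta|\,dt\le9\sqrt{\tr(S^{-1}M)}.\qedhere
\]
\end{proof}

\begin{lemma}[Converse]\label{lem:converse}
Let $Q$ be admissible, let $S\succ0$, and put $\theta=9\sqrt{\tr(S^{-1}Q)}$. There is a lossless $Z$ with
\[
\mathcal M_S(Q,Z)\succeq(1-\theta)\diag(R_Q,\;R_Q\otimes S).
\]
In particular,~\eqref{eq:lmi} is solvable for $Z$ whenever $\tr(S^{-1}Q)\le1/81$.
\end{lemma}

\begin{proof}
Write $R=R_Q$. By~\eqref{eq:adm}, Lemma~\ref{lem:cubic} applies to $\phi(x)=T_Q(R^{-1/2}x)$, with $M=R^{-1/2}QR^{-1/2}$ and with $R^{-1/2}SR^{-1/2}$ in place of $S$. The trace in that lemma equals $\tr(S^{-1}Q)$. Call the resulting matrix $G'$, and set $G=R^{1/2}G'(R^{1/2}\otimes R^{1/2})$. Then $G$ represents $T_Q$, so $Z=G-2QH$ is lossless. Also $|y\trans G\zeta|\le\theta\|y\|_R\|\zeta\|_{R\otimes S}$ for all $y$ and $\zeta$, which gives the matrix inequality.
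\end{proof}

\subsection{A Globally Near-Optimal Iteration}\label{sec:iter}

Let $Q^*$ be an unknown good solution. We would like to impose~\eqref{eq:lmi} only for matrices $S$ that do not exclude $Q^*$. By Lemma~\ref{lem:converse}, it suffices to control $\tr(S^{-1}Q^*)$. If $Q$ maximizes the determinant over a convex set containing $Q^*$, then $\tr(Q^{-1}Q^*)\le n$. This is the optimality condition familiar from John's theorem and from optimal design~\cite{John,KW}. We therefore select the \emph{smallest} candidate ellipsoid at each step.

Given $r>0$ and $\delta>0$, let
\[
\C_0=\{Q=Q\trans:\ Q\preceq r^{-2}I,\ R_Q\succeq\tfrac\delta2I\},
\]
and repeat the following for $k=0,1,2,\dots$
\begin{enumerate}
\item[(a)] Find $Q_k\in\C_k$ that maximizes $\log\det Q$ over $\C_k$ to within $0.01$.
\item[(b)] If $k\ge1$ and $Q_k\succeq\frac12Q_{k-1}$, stop and return $\widehat Q=225\,nQ_k$.
\item[(c)] Set $S_k=100\,nQ_k$ and $\C_{k+1}=\{Q\in\C_k:\mathcal M_{S_k}(Q,Z_k)\succeq0\text{ for some lossless }Z_k\}$.
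\end{enumerate}
Each step~(a) is a convex problem with LMI constraints. We can now state our main analysis result.

\begin{theorem}\label{thm:alg}
Let $A$ be Hurwitz and let $\delta>0$.
\begin{enumerate}
\item[(i)] Any matrix $\widehat Q$ returned by the iteration is admissible, and $r(\widehat Q)\ge r/(15\sqrt n)$.
\item[(ii)] If some admissible $Q^*$ with margin $\delta$ has $r(Q^*)\ge r$, then the iteration returns a matrix at a step $k\le1+12\,n\log\big(4\|A\|/(\delta r^2)\big)$.
\item[(iii)] For rational $A,H,\delta$, a rational admissible $\widehat Q$ with
\[
r(\widehat Q)\ge\frac{r^*_\delta}{16\sqrt n}
\]
can be computed in time polynomial in the bit length of $(A,H,\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:adm}, every $Q\in\C_0$ satisfies
\begin{equation}\label{eq:box}
\frac{\delta}{4\|A\|}I\preceq Q\preceq r^{-2}I .
\end{equation}

(i) Since $Q_k\in\C_k$, inequality~\eqref{eq:sound} holds with $Q=Q_k$ and $S=S_{k-1}$. Both sides scale linearly with $Q$, so it also holds for $\widehat Q$. The stopping test gives $\widehat Q\succeq112.5\,nQ_{k-1}\succ S_{k-1}$. As $R_{\widehat Q}\succ0$, condition~\eqref{eq:adm} follows. The bound on the inradius follows from $Q_k\preceq r^{-2}I$.

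(ii) We show by induction that $Q^*\in\C_k$. This is clear for $k=0$. Suppose it holds for $k$, and put $s=1/(10n)$. By convexity, $(Q_k+sQ^*)/(1+s)\in\C_k$. Step~(a) therefore gives
\[
1+s\tr(Q_k^{-1}Q^*)\le\det(I+sQ_k^{-1}Q^*)\le e^{0.01}(1+s)^n\le e^{0.11}<1.12 .
\]
Thus $\tr(S_k^{-1}Q^*)\le0.012$. Lemma~\ref{lem:converse} applies with $\theta<0.99$ and yields a lossless $Z_k^*$ with
\begin{equation}\label{eq:slater}
\mathcal M_{S_k}(Q^*,Z_k^*)\succeq0.01\diag(R_{Q^*},\,R_{Q^*}\otimes S_k).
\end{equation}
Hence $Q^*\in\C_{k+1}$.

Next, suppose that the test~(b) fails at a step $k\ge1$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $Q_{k-1}^{-1}Q_k$. At least one is below $\frac12$. The midpoint of $Q_{k-1}$ and $Q_k$ lies in $\C_{k-1}$, so $\sum_i\log\frac{1+\mu_i}{2}\le0.01$. The function $2\log\frac{1+\mu}2-\log\mu$ is nonnegative, and it exceeds $\log\frac98$ for $\mu<\frac12$. Consequently,
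\[
\log\det Q_k-\log\det Q_{k-1}\le0.02-\log\tfrac98<-0.09 .
\]
By~\eqref{eq:box}, $\log\det Q$ varies by at most $n\log(4\|A\|/(\delta r^2))$ on $\C_0$. This bounds the number of failures.

(iii) Write $\mathrm{poly}$ for a polynomial in the bit length of $(A,H,\delta,r)$, and first assume the hypothesis of~(ii). The feasible set of step~(a), in the variables $(Q,Z_0,\dots,Z_{k-1})$, lies in a ball of radius $2^{\mathrm{poly}}$ about the origin, by~\eqref{eq:box} and~\eqref{eq:lmi}. By~\eqref{eq:slater}, it contains a ball of radius $2^{-\mathrm{poly}}$ about $\frac34(Q^*,Z_0^*,\dots,Z_{k-1}^*)$. Contracting this ball toward a maximizer and using concavity shows that the $0.01$-optimal points also contain a ball of radius $2^{-\mathrm{poly}}$.

Apply the ellipsoid method~\cite[Chapters~3--4]{GLS}, cutting with a violated LMI at infeasible centers and with the gradient $Q^{-1}$ at feasible ones. After polynomially many operations, the feasible center of largest determinant solves step~(a). The working precision depends only on the number of variables and on the two radii, so all iterates have polynomial bit length. Together with~(ii), this bounds the running time by a fixed polynomial. For arbitrary $r$, we abandon any run that exceeds this bound or finds no feasible point. Feasibility is tested exactly, so~(i) applies to every output.

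Finally, Lemma~\ref{lem:adm} gives $r^*_\delta\le(2\|A\|/\delta)^{1/2}$. Start from a rational $r$ above this bound, and multiply $r$ by $15/16$ until a run succeeds. Every run with $r<r^*_\delta$ succeeds, so the first success has $r\ge\frac{15}{16}r_\delta^*$, and~(i) gives the stated inradius. To bound the number of runs, note that the solution of $R_Q=I$ has polynomial bit length. By~\eqref{eq:adm}, a $2^{\mathrm{poly}}$ multiple of it is admissible with margin $\delta$. Hence $r^*_\delta\ge2^{-\mathrm{poly}}$, and polynomially many runs suffice.
\end{proof}

\begin{remark}
Other target sets can be treated by adding constraints $x_j\trans Qx_j\le1$ to $\C_0$. The proof of (i) and (ii) is unchanged. If a Lyapunov ellipsoid with margin $\delta$ contains the ball of radius $r$ and a polytope $\mathcal P$ with vertices $x_j$, as in the problem of~\cite{Amato}, then the output contains $\mathcal P/(15\sqrt n)$. A decay rate $\dot V\le-\alpha V$ is imposed by replacing $A$ with $A+\frac\alpha2I$, provided the latter is Hurwitz.
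\end{remark}

\subsection{Hardness of Improving the Exponent}\label{sec:hard}

We reduce from a combinatorial problem. A \emph{rule system} consists of a finite set $\mathcal V$ of vertices, a root $\omega\in\mathcal V$, a set $\mathcal W\subseteq\mathcal V$ of charged vertices, and rules $v\to U$ with $v\in\mathcal V$ and $U\subseteq\mathcal V$. The set $U$ may be empty. The size of the system is $|\mathcal V|+\sum_{v\to U}(1+|U|)$. A set $X\subseteq\mathcal V$ is \emph{closed} if $\omega\in X$ and $X\cap U\ne\emptyset$ for every rule $v\to U$ with $v\in X$. Let $\opt$ be the minimum of $|X\cap\mathcal W|$ over closed sets, or $\infty$ if there are none.

This is a form of the minimum monotone satisfying assignment problem~\cite{DinurSafra}. The next lemma is only a tool here, and we include a proof for completeness. It follows the idea of Umans~\cite{Umans} that a small set of labels can encode only a short list of witnesses. The list bound comes from the decoding of multiplicity codes~\cite{Kopparty,KT}.

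\begin{lemma}\label{lem:rules}
Fix $\epsilon\in(0,\frac12)$. Given a rule system and an upper bound $L$ on its size, written in unary, it is NP-hard to distinguish $\opt\le L^\epsilon$ from $\opt\ge L^{1-\epsilon}$.
\end{lemma}

\begin{proof}
It is NP-hard to decide whether a list of equations $x_a+x_b+x_c=1$ has a solution $x\in\{0,1\}^\ell$~\cite{Schaefer}. Fix an integer $d$ with $3/(d+1)\le\epsilon$, and assume $\ell\ge2d$. Choose a prime $p\in[\ell^d,2\ell^d]$ and put $h=\lfloor p/(d\ell)\rfloor$, so that $h^d\ge p^{d-2}$. For $x\in\mathbb Z^\ell$ and $y\in\F_p$, define
\[
f_x(Y)=\sum_ix_iY^{i-1}\in\F_p[Y],\qquad J_y(x)=\big(f_x(y),f_x'(y),\dots,f_x^{(d-1)}(y)\big)\in\F_p^d .
\]

\emph{Step 1: a list bound.} Let $\mathcal I\subseteq\F_p^d$ with $|\mathcal I|<h^d$. We claim that
\[
\mathcal L=\{x\in\{0,1\}^\ell:J_y(x)\in\mathcal I\text{ for all }y\}
\]
has at most $p^{d+2}$ elements. Counting coefficients gives a nonzero polynomial $P_0(Y_0,\dots,Y_{d-1})$, of degree less than $h$ in each variable, that vanishes on $\mathcal I$. Obtain $P_{j+1}$ from $P_j$ by differentiating in the last variable $Y_{i_j}$ on which $P_j$ depends. This reaches a nonzero constant in fewer than $p$ steps. Write $P_j[f]=P_j(f,f',\dots,f^{(d-1)})$, which has degree less than $p$ when $f=f_x$.

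For $x\in\mathcal L$ and $f=f_x$, the polynomial $P_0[f]$ vanishes on $\F_p$ and is therefore zero. So there are $j$ and $y$ with $P_j[f]=0$ and $P_{j+1}[f](y)\ne0$. Differentiating the identity $P_j[f]=0$ a total of $s\ge1$ times expresses $P_{j+1}[f]\,f^{(i_j+s)}$ through lower derivatives of $f$. Thus $(j,y,J_y(x))$ determines all derivatives of $f$ at $y$. Since $\deg f<p$, it determines $x$. There are at most $p^{d+2}$ such triples.

\emph{Step 2: a rule system.} Let $\mathcal F$ consist of the following homomorphisms from $\mathbb Z^\ell$ to finite groups: the maps $J_y$; the left sides of the equations, modulo $p$; and the residues of $\sum_i2^{i-1}x_i$ modulo each of the first $4\ell p^{2d+4}$ primes. A nonzero integer smaller than $2^\ell$ has fewer than $\ell$ prime factors. Hence, on any set of at most $2p^{d+2}$ Boolean vectors, some member of $\mathcal F$ is injective.

A \emph{label} $\pi$ assigns values, in the respective groups, to $|\pi|\le3$ members of $\mathcal F$. It \emph{agrees} with $x$ if $\pi(F)=F(x)$ on its domain. The vertices are the pairs $(i,\pi)$ with $0\le i\le\ell$, together with the charged set $\mathcal W=\F_p^d$. The root is $(\ell,\emptyset)$. The rules are:
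\begin{enumerate}
\item[(R1)] $(i,\pi)\to\{(i,\pi'):\pi'\text{ extends }\pi\text{ by a value for }F\}$, for $|\pi|\le2$ and each $F$ outside the domain of $\pi$;
\item[(R2)] $(i,\pi)\to\{(i,\pi')\}$, for each restriction $\pi'$ of $\pi$;
\item[(R3)] $(i,\pi)\to\{(i-1,\pi),(i-1,\pi^-)\}$ for $i\ge1$, where $\pi^-(F)=\pi(F)-F(e_i)$ and $e_i$ is the $i$th unit vector;
\item[(R4)] $(i,\{J_y\mapsto w\})\to\{w\}$, for $w\in\mathcal W$;
\item[(R5)] $(0,\pi)\to\emptyset$ if $\pi$ has a nonzero value, and $(\ell,\pi)\to\emptyset$ if $\pi$ gives the left side of an equation a value other than $1$.
\end{enumerate}
The size is at most $p^C$ for an integer $C$ depending only on $d$.

Suppose that $x$ solves the equations, and let $x^i=(x_1,\dots,x_i,0,\dots,0)$. The pairs $(i,\pi)$ for which $\pi$ agrees with $x^i$, together with all the points $J_y(x^i)$, form a closed set. So $\opt\le(\ell+1)p\le p^2$.

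Conversely, let $X$ be closed, and suppose that $\mathcal I=X\cap\mathcal W$ has fewer than $h^d$ elements. We prove the following by induction on $i$: if $(i,\pi)\in X$ and $|\pi|\le2$, then $\pi$ agrees with a Boolean vector $x$, supported on the first $i$ coordinates, such that
\begin{equation}\label{eq:single}
(i,\{F\mapsto F(x)\})\in X\qquad\text{for all }F\in\mathcal F .
\end{equation}
By (R4), any such $x$ lies in $\mathcal L$. For $i=0$, rules (R1), (R2) and (R5) give the claim with $x=0$.

For $i\ge1$, let $\mathcal L'$ consist of the vectors $x$ and $x+e_i$, where $x\in\mathcal L$ is supported on the first $i-1$ coordinates. By (R3) and induction, every label of size at most two that occurs in $X$ at level $i$ agrees with a member of $\mathcal L'$. By Step~1, some $F^*\in\mathcal F$ is injective on $\mathcal L'$. Given $(i,\pi)\in X$ with $|\pi|\le2$, use (R1) if necessary to extend it within $X$ to $F^*$. By (R2), its value at $F^*$ equals $F^*(x)$ for a unique $x\in\mathcal L'$. Every label in $X$ at level $i$ that has domain $\{F^*,F\}$ and this value at $F^*$ must then agree with $x$. Rule (R2) shows that $\pi$ agrees with $x$, and rules (R1) and (R2) give~\eqref{eq:single}.

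Applying the claim to the root and using (R5) produces a solution of the equations. Hence $\opt\ge p^{d-2}$ when there is no solution.

\emph{Step 3: composition.} Attach a new copy of the system of Step~2 to each charged vertex, using that vertex as its root, and charge only the charged vertices of the new copies. This multiplies $\opt$ by its value in Step~2. Continue until there are $C$ layers. The size is then at most $L=p^{(d+1)C}$, which is polynomial in $\ell$. The two cases become $\opt\le p^{2C}\le L^\epsilon$ and $\opt\ge p^{(d-2)C}\ge L^{1-\epsilon}$.
\end{proof}

We now encode a rule system in the diagonal of $Q$. The building blocks are energy-conserving triads, which are standard in low-order fluid models~\cite{GluhovskyTong}.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,\frac12)$. Given rational $A,H$ and rational $\delta,r>0$, it is NP-hard to distinguish
\[
r^*_\delta\ge r\qquad\text{from}\qquad r^*<\frac{r}{n^{1/2-\epsilon}} .
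\]
This holds even when $H$ is lossless and $A$ equals $-I$ except for one off-diagonal entry, which is written in binary.
\end{theorem}

\begin{proof}
Take a rule system of size at most $L$. We construct a quadratic system with $n=O(L)$ states, which we call modes, and a number $\delta$, such that
\begin{equation}\label{eq:gap}
(r^*_\delta)^{-2}\le2+\opt,\qquad (r^*)^{-2}\ge\min\{L,\ \opt/16000\}.
\end{equation}
Apply Lemma~\ref{lem:rules} with $\epsilon/2$, and choose a rational $r$ between $\frac12(2+L^{\epsilon/2})^{-1/2}$ and $(2+L^{\epsilon/2})^{-1/2}$. Then~\eqref{eq:gap} gives a gap of order $L^{1/2-\epsilon/2}$, which exceeds $n^{1/2-\epsilon}$ for large $L$. So it suffices to establish~\eqref{eq:gap}.

\emph{Step 1: equations and tests.} Write $q_i=Q_{ii}$. Start with a reference mode $0$ and one mode for each vertex. For a list $U=(u_1,\dots,u_k)$ of modes, an \emph{adder} consists of new modes $c_j,t_j$ and the equations
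\[
q_{t_{j-1}}+q_{u_j}=2q_{c_j},\qquad q_{t_j}+q_0=2q_{c_j}\qquad(1\le j\le k),
\]
where $t_0$ is the mode $0$. Its output $t(U)=t_k$ then satisfies $q_{t(U)}-q_0=\sum_{u\in U}(q_u-q_0)$. Introduce the following:
\begin{itemize}
\item for each rule $v\to U$, an adder for $U$, a new mode $s$, and the equation $q_v+q_s=2q_{t(U)}$;
\item for each $w\in\mathcal W$, new modes $w'$ and $z_w$, the equation $q_w+q_0=2q_{w'}$, and a triple $(w,w',z_w)$ called a \emph{test};
\item an adder for the list $(z_w)_{w\in\mathcal W}$, whose output we call $\tau$.
\end{itemize}

\emph{Step 2: the dynamics.} A \emph{triad} on distinct modes $(i,j,k)$, with gain $g$ and coefficients $\alpha\in\R^3$, adds $g\alpha_1x_jx_k$ to $\dot x_i$, $g\alpha_2x_ix_k$ to $\dot x_j$, and $g\alpha_3x_ix_j$ to $\dot x_k$. It is lossless when the coefficients sum to zero. Put $\bar g=1000L^2$.

For each occurrence of a mode $a$ in an equation or a test, create a new copy $\tilde a$ and a new auxiliary mode $\hat a$. Place a triad on $(a,\tilde a,\hat a)$ with gain $\bar g$ and $\alpha=(1,-1,0)$. For each equation $q_a+q_b=2q_c$, place a triad on its copies $(\tilde a,\tilde b,\tilde c)$ with gain $\bar g$ and $\alpha=(1,1,-2)$. For each test, place a triad on its copies with gain $1$ and $\alpha=(1,-1,0)$. This defines a lossless $H$ in which any two triads share at most one mode. Finally, set
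\[
A=-I+\kappa\,e_0e_\omega\trans,\qquad\kappa=2(6L)^{L+1},\qquad\delta=\frac1{L\kappa^2}.
\]
There are $O(L)$ modes, and the data have polynomial bit length.

\emph{Step 3: a closed set gives an ellipsoid.} Let $X$ be closed. Define a diagonal $Q$ as follows. Put $q_0=\delta$. Put $q_v=1/L$ for $v\in X$, and $q_v=\delta$ for the other vertices. Put $q_{z_w}=1$ for $w\in X$, and $q_{z_w}=\delta$ otherwise. Solve the equations for the remaining modes of Step~1. Give each copy the weight of its original, and each auxiliary mode the weight $\delta$. Since $X$ is closed, $q_{t(U)}\ge q_v$ for every rule $v\to U$. It follows that all weights lie between $\delta$ and $2+|X\cap\mathcal W|$.

Because $q_\omega=\kappa^2q_0$, we have $2\kappa q_0|x_0x_\omega|\le V(x)$. Hence $R_Q\succeq Q\succeq\delta I$. The only triads that contribute to $T_Q$ are the tests with $w\in X$, and these are disjoint. If $(i,j,k)$ is such a triad, then $q_i/2\le q_j\le q_i$ and $q_k=1$. On $\E(Q)$ we have $|x_k|\le1$, so its contribution satisfies
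\[
|2(q_i-q_j)x_ix_jx_k|\le\tfrac1{\sqrt2}\,(q_ix_i^2+q_jx_j^2).
\]
Therefore $\dot V\le-(1-2^{-1/2})V$ on $\E(Q)$. This proves the first inequality in~\eqref{eq:gap}.

\emph{Step 4: an ellipsoid gives a closed set.} Let $Q$ be any admissible matrix, not necessarily diagonal, with $\lambda_{\max}(Q)\le L$. The principal minor of $R_Q$ on the modes $0,\omega$ equals $4q_0q_\omega-4Q_{0\omega}^2-\kappa^2q_0^2$. It is positive, so
\begin{equation}\label{eq:root}
q_\omega>\kappa^2q_0/4\ge(6L)^{L+2}q_0 .
\end{equation}
Consequently $(R_Q)_{\omega\omega}\le2q_\omega+2\kappa\sqrt{q_0q_\omega}\le6q_\omega$. All other diagonal entries are $(R_Q)_{ii}=2q_i$.

Consider a triad $(i,j,k)$. No other triad contains two of its modes, so the coefficient of $x_ix_jx_k$ in $T_Q$ is exactly $2g(\alpha_1q_i+\alpha_2q_j+\alpha_3q_k)$. The eight points
\[
x=\pm\frac{e_i}{3\sqrt{q_i}}\pm\frac{e_j}{3\sqrt{q_j}}\pm\frac{e_k}{3\sqrt{q_k}}
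\]
lie in $\E(Q)$, so $|T_Q(x)|\le x\trans R_Qx$ at each of them. The average of $x\trans R_Qx$ over these points is at most $2$. Averaging $T_Q$ against the product of the three signs isolates the monomial $x_ix_jx_k$, and we obtain
\begin{equation}\label{eq:triad}
g\,|\alpha_1q_i+\alpha_2q_j+\alpha_3q_k|\le27\sqrt{q_iq_jq_k}.
\end{equation}
For $g=\bar g$, this gives $|\alpha_1q_i+\alpha_2q_j+\alpha_3q_k|\le\eta\sqrt{q_iq_j}$ with $\eta=27\sqrt L/\bar g\le0.027/L$. Thus each copy has the weight of its original up to a factor $e^{\pm\eta}$. The two sides of each equation of Step~1 then agree up to a factor $e^{\pm3\eta}$. Since $e^{6L\eta}<2$, induction along an adder gives
\begin{equation}\label{eq:adder}
\frac12\Big(q_0+\sum_{u\in U}q_u\Big)\le q_{t(U)}+|U|q_0\le2\Big(q_0+\sum_{u\in U}q_u\Big).
\end{equation}
For every rule $v\to U$ it follows that
\begin{equation}\label{eq:rule}
q_v\le3q_{t(U)}\le6L\max_{u\in U\cup\{0\}}q_u .
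\end{equation}
There are at most $L$ vertices. So for some $j\in\{1,\dots,L+1\}$, no vertex has weight in $\big((6L)^jq_0,\,(6L)^{j+1}q_0\big]$. Let $X$ be the set of vertices whose weights lie above this interval. By~\eqref{eq:root} and~\eqref{eq:rule}, $X$ is closed.

Let $w\in X\cap\mathcal W$, and let $(a,b,c)$ be the copies used in its test. Since $q_w>36q_0$, we have $q_b/q_a\le\frac{37}{72}e^{5\eta}<0.64$. Hence $(q_a-q_b)/\sqrt{q_aq_b}>0.45$. Inequality~\eqref{eq:triad} with $g=1$ gives $q_c\ge1/3600$, and so $q_{z_w}\ge1/4000$. Apply~\eqref{eq:adder} to the last adder, and use $|\mathcal W|q_0\le q_\omega$, to get
\[
2\lambda_{\max}(Q)\ge q_\tau+q_\omega\ge\frac{|X\cap\mathcal W|}{8000}\ge\frac{\opt}{8000}.
\]
This proves the second inequality in~\eqref{eq:gap}.
\end{proof}

The two theorems together identify the optimal exponent.

\begin{corollary}\label{cor:exponent}
Assume $\mathrm P\ne\mathrm{NP}$, and let $\gamma\ge0$. There is a polynomial-time algorithm that, given rational $(A,H,\delta)$ with $A$ Hurwitz, returns a Lyapunov ellipsoid of inradius at least $r^*_\delta/O(n^\gamma)$ if and only if $\gamma\ge\frac12$.
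\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:alg}(iii). If $\gamma<\frac12$, choose $0<\epsilon<\frac12-\gamma$. For large $n$, the inradius of the output would separate the two cases constructed in Theorem~\ref{thm:hard}.
\end{proof}

\subsection{Hardness of Controller Synthesis}\label{sec:synth}

In~\cite{EH}, analysis and synthesis are handled by nearly the same LMI. The underlying optimization problems are nevertheless very different. Call $\E(Q)$ a \emph{stabilizability ellipsoid} of~\eqref{eq:qb} if, at each $x\in\E(Q)\setminus\{0\}$, some input makes $\dot V<0$. This includes every ellipsoid certified by a quadratic Lyapunov function under static state feedback, whether linear or nonlinear.

\begin{theorem}\label{thm:synth}
Fix a positive integer $c$. For rational systems~\eqref{eq:qb} with $D_j=0$ and $n=3m+3$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
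\item[(i)] for some gain $K$, the closed loop with $u=Kx$ has a Lyapunov ellipsoid of inradius at least $1/(4\sqrt n)$;
\item[(ii)] every stabilizability ellipsoid has inradius less than $2^{-n^c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $a\in\mathbb Z^m$, it is NP-hard to decide whether $a\trans\sigma=0$ for some $\sigma\in\{\pm1\}^m$~\cite{GareyJohnson}. Put $b=1+\sum_i|a_i|$, $\rho=2^{-n^c}$ and $g=18b/\rho^2$. With states $s\in\R$, $w\in\R^m$ and $y,\chi\in\R^{m+1}$, consider
\[
\dot s=-s,\qquad\dot w=u,\qquad\dot y_j=-y_j+gF_j(s,w),\qquad\dot\chi_j=-\chi_j+y_j+\chi_j^2\qquad(0\le j\le m),
\]
where $F_0=s\,a\trans w$ and $F_j=w_j^2-s^2$ for $j\ge1$.

Suppose that $a\trans\sigma=0$. Put $v=w-\sigma s$ and $u=-\sigma s-(gb)^2v$, so that $\dot v=-(gb)^2v$. Let $W=s^2+|v|^2+|y|^2+|\chi|^2$. On the set $W\le1/16$ we have $|F|\le b|v|$ and $|\chi_j|\le\frac14$. Hence
\[
\tfrac12\dot W\le-s^2-(gb)^2|v|^2+gb|v||y|-\tfrac12|y|^2-\tfrac14|\chi|^2 ,
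\]
which is negative away from the origin. Since $W\le n|x|^2$, case~(i) holds.

Suppose instead that no such $\sigma$ exists. Then
\begin{equation}\label{eq:F}
\max_j|F_j(s,w)|\ge s^2/b\qquad\text{for all }s,w .
\end{equation}
Indeed, if this failed, each entry of $w/s$ would be within $1/b$ of a sign $\sigma_i$, and $|a\trans w/s|<1/b$. The integer $a\trans\sigma$ would then have absolute value less than $1$.

Let $\E(Q)$ be a stabilizability ellipsoid and put $P=Q^{-1}$. At points $x=Pz$ for which the $w$-components of $z$ vanish, $\dot V$ does not depend on $u$. Using both $x$ and $-x$, we find for all such $z$ that
\begin{equation}\label{eq:clf}
|\psi(z)|<\|z\|_P^2-\sum_jz_{\chi_j}(Pz)_{y_j}\quad\text{when }0<\|z\|_P\le1,\qquad\psi(z):=z\trans H(Pz\otimes Pz).
\end{equation}
Fix $j$, and put $\beta=\|e_{y_j}\|_P$ and $\gamma=\|e_{\chi_j}\|_P$. On the span of $e_{y_j}$ and $e_{\chi_j}$, the right side of~\eqref{eq:clf} is a positive definite form with determinant $\beta^2\gamma^2-P_{y_j\chi_j}^2-\beta^4/4$. Hence $\beta<2\gamma$. Taking $z=e_{\chi_j}/\gamma$ gives $\gamma<1+\beta/\gamma<3$, and so $\beta<6$.

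On the span of $e_s$ and $e_{y_j}$, we have $\psi(z)=g\,z_{y_j}F_j(Pz)$, and~\eqref{eq:clf} gives $|\psi(z)|\le\|z\|_P^3$. Differentiate $\psi$ at $\zeta=e_s/\|e_s\|_P$ in the direction $e_{y_j}$. Lemma~\ref{lem:banach}, applied with the norm $\|\cdot\|_P$, yields
\[
g|F_j(P\zeta)|\le3\beta<18 .
\]
The point $P\zeta$ does not depend on $j$, and its $s$-coordinate is $\|e_s\|_P\ge r(Q)$. By~\eqref{eq:F}, $r(Q)^2<18b/g=\rho^2$, which is case~(ii).
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

We illustrate Theorem~\ref{thm:alg} on two models of shear flow. All bounds below are analytical, and no numerical experiments are reported.

\subsection{Local Stability Analysis: A Two-State Transition Model}

Let $\nu=1/Re\le1$, where $Re$ is the Reynolds number, and consider
\begin{equation}\label{eq:two}
\dot x_1=-\nu x_1+x_2-x_2^2,\qquad\dot x_2=-\nu x_2+x_1x_2 .
\end{equation}
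This is a lossless model of the kind surveyed in~\cite{BT}. For $W=x_1^2+\nu^{-2}x_2^2$,
\[
\dot W\le-\nu x_1^2-\nu^{-1}x_2^2+2\nu^{-2}|x_1|x_2^2 .
\]
Hence $Q=9\diag(\nu^{-2},\nu^{-4})$ is admissible with margin $1$, and $r_1^*\ge\nu^2/3$. With $\delta=1$, Theorem~\ref{thm:alg} therefore certifies an inradius of at least $Re^{-2}/68$.

The analysis condition of~\cite{EH} certifies $\E(P^{-1})$ when, for some $\varepsilon>0$,
\begin{equation}\label{eq:EH}
AP+PA\trans+\varepsilon\sum_iH_iPH_i\trans+\varepsilon^{-1}P^2\prec0 .
\end{equation}
With the symmetric choice of $H=[H_1\ H_2]$ made there,
\[
H_1=\begin{bmatrix}0&0\\0&\frac12\end{bmatrix},\qquad H_2=\begin{bmatrix}0&-1\\\frac12&0\end{bmatrix}.
\]
Positivity of $\det(AP+PA\trans)$ gives $P_{22}<4\nu^2P_{11}$, and hence $|P_{12}|<2\nu P_{11}$. The $(2,2)$ entry of~\eqref{eq:EH} gives $\varepsilon P_{11}/4<2\nu P_{22}$, so $\varepsilon<32\nu^3$. The $(1,1)$ entry gives $P_{11}^2/\varepsilon<6\nu P_{11}$, so $P_{11}<192\nu^4$. The certified inradius is thus at most $\sqrt{P_{22}}<28\,Re^{-3}$, for every $\varepsilon$. In particular, the conservatism of~\eqref{eq:EH} is unbounded already for $n=2$.

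\subsection{Local Stability Analysis: The 9-State Shear Flow Model of~\cite{MFE}}

The dependence of certified regions on $Re$ has been studied for this model in~\cite{LiuGayme,Kalur,EH}. The previous example shows that an exponent obtained in this way can be an artifact of the chosen LMI. For $n=9$, Theorem~\ref{thm:alg} returns an inradius between $r_\delta^*/48$ and $r^*$ at every $Re$. When $r^*$ is finite and $\delta$ is small enough that $r^*_\delta\ge r^*/2$, the output is within a factor $96$ of $r^*$. It then has the same power-law exponent in $Re$ as the best quadratic Lyapunov function, whenever that exponent exists.

\section{Conclusions}

For quadratic systems, a polynomial-time LMI iteration comes within $16\sqrt n$ of the largest inradius certified by any quadratic Lyapunov function with a prescribed margin. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves a smaller exponent, even for lossless nonlinearities. Under the same assumption, synthesis with many inputs admits no guarantee of the form $2^{n^c}$.

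Each LMI~\eqref{eq:lmi} has order $n+n^2$ and $O(n^3)$ variables, so the iteration is considerably more expensive than the condition of~\cite{EH}. Whether LMIs of order $O(n)$ can give the same guarantee remains open. Our results also do not settle the approximation threshold for polynomially bounded coefficients, or for the trace and volume objectives.

\end{document}
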